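# Cascade Momentum Beats Heavy-Ball Momentum: The Exact Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch SGD with Cascade Momentum (SGD-CM) combines an inner momentum, which is reset in every epoch, with an outer momentum, which persists across epochs. Its original analysis claims the same $\varepsilon^{-4}$ rate as SGD. We determine its sample complexity up to absolute constants. Let the objective be $L$-smooth, with curvature at least $-\ell$, initial gap $\Delta$ and gradient variance $\sigma^2$. With the best constant parameters, SGD-CM brings the mean squared gradient of its iterates down to $\varepsilon^2$ using

$$\Theta\left(\frac{L\Delta\sigma^2}{\varepsilon^4}\Big(\frac{\ell}{L}+\frac{\varepsilon^2}{L\Delta}\Big)^{1/3}\right)$$

samples. This holds at every batch size from $1$ to order $\sigma^2/\varepsilon^2$. In contrast, SGD with heavy-ball momentum needs $\Omega(L\Delta\sigma^2\varepsilon^{-4})$ samples for every constant choice of its parameters, even on convex objectives. The cascade therefore improves the leading stochastic term whenever $\ell\ll L$. On nearly convex objectives it lowers the exponent from $4$ to $10/3$.

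## 1 Introduction

Large models are trained on mini-batches, and momentum is the usual response to the resulting gradient noise. Worst-case theory gives little support to this practice. For smooth non-convex objectives, the known bounds for SGD with momentum (SGDM) have the same leading term as those for SGD, namely $L\Delta\sigma^2\varepsilon^{-4}$ samples (Ghadimi & Lan, 2013; Liu et al., 2020).

The paper *Rethink Mini-Batch Gradient: Cascade Momentum*, cited below as [CM], adds a second buffer that carries information between epochs. Its main result, Theorem 2, bounds the average squared gradient of the resulting method. Its Corollary 2 states a rate of $T^{-1/4}$ for the gradient norm after $T$ epochs, the same as for SGDM.

That analysis does not settle convergence. The theorem requires $\eta\le(1-\lambda)/(16L)$, where $\eta$ is the learning rate and $\lambda$ is the inner coefficient. Its bound is at least $2(1-\lambda)(f(\theta_0)-f^*)/\eta$, and hence at least $32L(f(\theta_0)-f^*)$. The corollary takes $\eta\asymp T^{-1/2}$ and $1-\lambda\asymp T^{-1}$, which violates the step-size condition for large $T$.

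We analyze the unmodified algorithm afresh. Our bounds track the lower curvature $\ell\in[0,L]$. This adds no assumption, since $\ell=L$ is always valid. Our contributions are as follows.

- **A faster rate.** SGD-CM improves on the sample complexity of SGD and SGDM by the factor $(\ell/L+\varepsilon^2/(L\Delta))^{1/3}$ (Theorem 2 and Corollary 2).
- **Lower bounds.** No constant parameters give SGD-CM a better order (Theorem 3). No constant parameters give SGDM any such improvement (Theorem 1).
- **Arbitrary momentum coefficients.** For every pair of coefficients in $[0,1)$, SGD-CM converges with linear speed-up in the number of samples per epoch. The constraint linking the coefficients in [CM] is not needed (Theorem 4).

## 2 Related Work

For $\ell=L$, no algorithm improves on $L\Delta\sigma^2\varepsilon^{-4}$ (Arjevani et al., 2023). For SGD with standard step sizes, the exponent $4$ persists on convex quadratics (Drori & Shamir, 2020). To our knowledge, Theorem 2 is the first bound in which the iterates of a constant-parameter momentum method beat this leading term by exploiting $\ell<L$.

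Multi-stage methods that repeatedly regularize the objective have a better dependence on $\ell$ (Allen-Zhu, 2018). We do not improve on those methods, and Theorem 3 shows that no constant tuning of SGD-CM can match that dependence. Appendix A gives further discussion and credits the techniques we use.

## 3 Method

### 3.1 Problem Statement and Motivation

We minimize $f:\mathbb R^d\to\mathbb R$ using mini-batches of size $b$. An epoch has $K$ steps and uses $B=Kb$ samples, so $T$ epochs use $BT$ samples. In [CM], $B$ is the size of the data set. Samples are drawn independently both there and here, so we allow any epoch length.

Let $\theta_t$ be the iterate after $t$ epochs. We measure

$$W_T=\frac{2}{T(T+1)}\sum_{t=1}^T t\,\mathbb E|\nabla f(\theta_t)|^2 .$$

This is the expected squared gradient at an iterate drawn with probability proportional to $t$. Some discounting of the start is necessary. The uniform average in [CM] contains $|\nabla f(\theta_0)|^2/T$, which can equal $2L\Delta/T$ for any algorithm.

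Two time scales explain the gain. The outer buffer builds up speed in flat directions. Resetting the inner buffer removes energy in proportion to the squared gradient, which damps oscillation in steep directions.

### 3.2 The Algorithms

Write $\tilde g$ for the mini-batch gradient at the current point. The parameters $\eta>0$ and $\lambda,\kappa\in[0,1)$ are constant throughout a run.

**Algorithm 1 (SGDM).** Start with $v=0$ and repeat
$$v\leftarrow\lambda v+(1-\lambda)\tilde g,\qquad \theta\leftarrow\theta-\eta v .$$
The point $\theta_t$ is the iterate after $tK$ steps.

**Algorithm 2 (SGD-CM, from [CM]).** Start with $u_0=0$. In epoch $t$, set $\theta_{t,1}=\theta_t$ and $v_{t,0}=0$. For $k=1,\dots,K$, compute
$$v_{t,k}=\lambda v_{t,k-1}+(1-\lambda)\tilde g_{t,k},\qquad 
\theta_{t,k+1}=\theta_{t,k}-\eta\big[(1-\kappa)v_{t,k}+\kappa u_t\big].$$
Then set $\theta_{t+1}=\theta_{t,K+1}$ and $u_{t+1}=\kappa u_t+(1-\kappa)v_{t,K}$.

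## 4 Theoretical Analysis

### 4.1 Assumptions and Notations

We write $|\cdot|$ for the Euclidean norm and $\|X\|=(\mathbb E|X|^2)^{1/2}$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants. Put $g_{t,k}=\nabla f(\theta_{t,k})$ and $\xi_{t,k}=\tilde g_{t,k}-g_{t,k}$. We use the convention $0^0=1$.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz, and $f(\theta_0)-\inf f\le\Delta$. The number $\ell\in[0,L]$ is such that $f+\frac\ell2|\cdot|^2$ is convex.

**Assumption 2.** A sample gradient at $x$ has mean $\nabla f(x)$ and variance at most $\vartheta|\nabla f(x)|^2+\sigma^2$.

**Assumption 3.** Each mini-batch gradient is the average of $b$ fresh independent sample gradients.

For $\ell=L$ these are the assumptions of [CM]. They imply that the $\xi_{t,k}$ are martingale differences with $\|\xi_{t,k}\|^2\le(\vartheta\|g_{t,k}\|^2+\sigma^2)/b$.

### 4.2 Convergence Analysis of SGD/Momentum with Mini-batch

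We first show that a single buffer cannot exploit small $\ell$. The proof is in Appendix D.

**Theorem 1.** *For all $\eta,\lambda,K,b,T$, there is a convex instance on $\mathbb R^2$, satisfying Assumptions 1–3 with $\vartheta=0$, on which Algorithm 1 has*
$$W_T\ge\frac19\min\Big\{L\Delta,\ \sigma\sqrt{\frac{L\Delta}{BT}}\Big\}.$$

**Corollary 1.** *Let $\ell\in[0,L]$ and $\varepsilon^2<L\Delta/9$. To guarantee $W_T\le\varepsilon^2$, SGDM needs $BT\ge L\Delta\sigma^2/(81\varepsilon^4)$ samples.*

The case $\lambda=0$ is plain SGD.

### 4.3 Convergence Analysis of SGD/Cascade Momentum with Mini-batch

The next theorem is our main result. The theorems of this subsection are proved in Appendix C.

**Theorem 2.** *There is an absolute constant $c\in(0,1)$ with the following property. Suppose Assumptions 1–3 hold. Let $K\ge4$ and $\lambda=1-4/K$, and put $\delta=1-\kappa$ and $\gamma=\eta K\delta$. If*
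$$\delta\le c,\qquad \gamma L\le c,\qquad \gamma\ell\le\delta^2,\qquad \vartheta\le cB,$$
*then for every $T\ge1$, Algorithm 2 satisfies*
$$W_T\lesssim\frac{\Delta}{\gamma T}\Big(\delta+\frac{\gamma\ell}{\delta^2}+\frac1{\delta T}\Big)+\frac{\sigma^2}{B}.\tag{1}$$

**Corollary 2.** *Take $\gamma=c^2/L$ and $\delta=c\max\{(\ell/L)^{1/3},T^{-1/2}\}$ in Theorem 2. Then*
$$W_T\lesssim\frac{L^{2/3}\ell^{1/3}\Delta}{T}+\frac{L\Delta}{T^{3/2}}+\frac{\sigma^2}{B}.\tag{2}$$
*Consequently, if $\varepsilon^2\le L\Delta$ and $b+\vartheta\le\sigma^2/\varepsilon^2$, then SGD-CM achieves $W_T\le\varepsilon^2$ with*
$$BT\lesssim\frac{\sigma^2}{\varepsilon^2}\,Q,\qquad Q:=\frac{L^{2/3}\ell^{1/3}\Delta}{\varepsilon^2}+\Big(\frac{L\Delta}{\varepsilon^2}\Big)^{2/3}.$$

*Proof.* We have $\gamma\ell=c^2\ell/L\le\delta^2$, so (1) applies and gives (2). Now take $K=\lceil C\sigma^2/(b\varepsilon^2)\rceil$ and $T=\lceil CQ\rceil$ for a large absolute constant $C$. ∎

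If $B$ is fixed by the data set, (2) bounds the number of epochs needed to reach the level $\sigma^2/B$. When $B$ is free, the resulting sample complexity is the best that the algorithm allows.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Let $\ell\in[0,L]$ and $\varepsilon^2\le c_0L\Delta$. Fix any $\eta,\lambda,\kappa,K,b,T$. Suppose that Algorithm 2 has $W_T\le\varepsilon^2$ on every instance, of any dimension, that satisfies Assumptions 1–3 with $\vartheta=0$. Then $BT\gtrsim\sigma^2Q/\varepsilon^2$.*

Corollary 2 and Theorem 3 give the formula in the abstract. The table shows the resulting orders for small $\varepsilon$.

| | SGD and SGDM | SGD-CM |
|---|---|---|
| $\ell\ge\varepsilon^2/\Delta$ | $L\Delta\sigma^2\varepsilon^{-4}$ | $L^{2/3}\ell^{1/3}\Delta\sigma^2\varepsilon^{-4}$ |
| $\ell\le\varepsilon^2/\Delta$ | $L\Delta\sigma^2\varepsilon^{-4}$ | $(L\Delta)^{2/3}\sigma^2\varepsilon^{-10/3}$ |

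Finally, we treat arbitrary coefficients and epoch lengths, using the uniform average of [CM].

**Theorem 4.** *Suppose Assumptions 1–3 hold. Let $\lambda,\kappa\in[0,1)$ and $K\ge1$. Put $\bar\eta=\eta K(1-\lambda^K)$ and $\chi=1+\kappa^2K(1-\lambda)$. If $200\bar\eta L\le\min\{1-\kappa,\ B/(\vartheta\chi)\}$, then*
$$\frac1T\sum_{t=0}^{T-1}\mathbb E|\nabla f(\theta_t)|^2\le\frac{16\Delta}{\bar\eta T}+\frac{131\,\bar\eta L\chi\sigma^2}{B}.$$

Optimizing over $\eta$ gives a bound of order
$$\sigma\sqrt{\frac{\chi L\Delta}{BT}}+\frac{L\Delta}{T}\Big(\frac1{1-\kappa}+\frac{\vartheta\chi}{B}\Big).$$
This tends to zero for all fixed $\lambda$, $\kappa$, $K$ and $b$. The constraint on the coefficients in [CM] is the special case $\chi\le9/8$.

## 5 Conclusion

With constant parameters, the cascade saves a factor $(\ell/L+\varepsilon^2/(L\Delta))^{1/3}$ in samples relative to heavy-ball momentum, and this factor is exact up to constants. The results are worst-case statements. We have not optimized the absolute constants, and we report no experiments. The lower bounds concern Algorithms 1 and 2 and do not cover time-varying parameters.

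## A Related Work

**Momentum.** Yan et al. (2018), Liu et al. (2020) and Wang & Yurtsever (2026) analyze stochastic momentum on smooth non-convex objectives. Our proof of Theorem 4 adapts the auxiliary sequence used in the first two works. Tran et al. (2021) also freeze a momentum term within each epoch. They sample without replacement and assume smooth components. Xu et al. (2026) combine a slow and a fast buffer and bound function values for convex objectives.

**Lower curvature.** With exact gradients, proximal acceleration needs $\tilde O(\sqrt{L\ell}\,\Delta\varepsilon^{-2})$ steps to leading order (Carmon et al., 2018). With noise, the method SGD4 of Allen-Zhu (2018) needs $\tilde O((L\Delta+\sigma^2)\varepsilon^{-2}+\ell\Delta\sigma^2\varepsilon^{-4})$ samples. Both solve a sequence of regularized subproblems, whereas SGD-CM runs one fixed recursion on $f$.

**Techniques.** The dissipation in Lemma C.1 is analogous to Hessian-driven damping (Alvarez et al., 2002). Our comparison with geometrically weighted future iterates is a non-causal multiplier in the sense of Zames & Falb (1968); see Lessard et al. (2016) for multipliers in optimization. Kim & Fessler (2021) compare with the final iterate to bound gradients in deterministic convex problems. In our setting, future iterates depend on the present noise, and identity (12) handles this dependence.

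The lower bounds use smooth interpolation (Taylor et al., 2017), with control of the infimum as in Drori & Shamir (2020) and Rotaru et al. (2022). Goujaud et al. (2023) also prescribe a trajectory of a momentum method and then interpolate it. Theorem 1 is a heavy-ball counterpart of the convex lower bound of Drori & Shamir (2020).

## B Proof of Preliminary Lemmas

**Lemma B.1.** *Under Assumption 1, for all $x,y$,*
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle-\tfrac\ell2|x-y|^2,\tag{3}$$
$$f(x)\ge f(y)+\langle\nabla f(y),x-y\rangle-\ell|x-y|^2+\tfrac1{8L}|\nabla f(x)-\nabla f(y)|^2.\tag{4}$$

*Proof.* The function $\phi=f+\frac\ell2|\cdot|^2$ is convex, which is (3). It is also $2L$-smooth, so its Bregman divergence is at least $|\nabla\phi(x)-\nabla\phi(y)|^2/(4L)$. Now use $|p+q|^2\ge\frac12|p|^2-|q|^2$ and $\ell\le L$. ∎

The remaining lemmas serve the lower bounds. There we normalize $L=\Delta=1$ by passing to $f(\sqrt{\Delta/L}\,x)/\Delta$. This replaces $\eta,\ell,\sigma^2,\varepsilon^2$ by $\eta L,\ \ell/L,\ \sigma^2/(L\Delta),\ \varepsilon^2/(L\Delta)$. A *noisy quadratic* is the function $hx^2/2$ on $\mathbb R$, started at $0$, with sample gradients $hx\pm\sigma$ and fair signs.

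**Lemma B.2.** *Suppose either algorithm, when fed the constant gradient $1$, travels distance $H$ in $T$ epochs. Then there is a noiseless convex instance on $\mathbb R$ whose squared gradient equals $1/(H+\frac12)$ at every iterate.*

*Proof.* Put $a^2=1/(H+\frac12)$. Let $f(x)=x^2/2$ for $|x|\le a$, and $f(x)=a|x|-a^2/2$ otherwise. Start at $a(H+1)$, where $f=1$. The iterates decrease monotonically and remain in $[a,\infty)$. ∎

**Lemma B.3.** *Let $H_m=\eta\sum_{n=1}^m(1-\lambda^n)$. On the noisy quadratic with $h=1$, the iterate $x_m$ after $m$ steps of SGDM satisfies*
$$\mathbb Ex_m^2\ge\frac{(2H_m-1)\sigma^2}{5bm}.$$

*Proof.* Put $q=\eta(1-\lambda)$. Define $r_0=0$, $r_1=1$ and $r_{j+1}=(1+\lambda-q)r_j-\lambda r_{j-1}$. Then $x_m=-q\sum_{j<m}r_{m-j}\xi_j$. Hence $\mathbb Ex_m^2=q^2S_m\sigma^2/b$, where $S_m=\sum_{j\le m}r_j^2$.

Let $z_j=r_j-\lambda r_{j-1}$, so that $z_1=1$ and $z_{j+1}=z_j-qr_j$. By induction,
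$$\lambda^{j-1}=r_j^2-r_{j+1}r_{j-1}=(r_j-r_{j-1})z_j+qr_jr_{j-1}.$$
Summation by parts gives $(1-\lambda^n)/(1-\lambda)\le r_nz_n+2qS_n$. Also $2qr_nz_n=z_n^2-z_{n+1}^2+q^2r_n^2$. Multiplying the inequality by $q$ and summing over $n\le m$ gives $H_m\le\frac12+\frac52mq^2S_m$. ∎

**Lemma B.4.** *Let $\ell\in[0,1]$. Suppose finitely many triples $(x_i,p_i,F_i)$ satisfy*
$$F_i-F_j-\langle p_j,x_i-x_j\rangle+\tfrac\ell{12}|x_i-x_j|^2\ge|p_i-p_j|^2\quad\text{for all }i,j.$$
*Then there is a $1$-smooth $f$ such that $f+\frac\ell2|\cdot|^2$ is convex, $f(x_i)=F_i$, $\nabla f(x_i)=p_i$, and $f\ge\min_i(F_i-\frac12|p_i|^2)$.*

*Proof.* Put $l=\ell/3$ and define
$$Q_i(x)=F_i+\langle p_i,x-x_i\rangle+\tfrac12|x-x_i|^2,\qquad P_i(x)=F_i+\langle p_i,x-x_i\rangle-\tfrac l2|x-x_i|^2 .$$
Then
$$\min_x(Q_i-P_j)=F_i-F_j-\langle p_j,x_i-x_j\rangle+\tfrac l2|x_i-x_j|^2-\frac{|p_i-p_j+l(x_i-x_j)|^2}{2(1+l)}.$$
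This is nonnegative by the hypothesis and $l/(1+l)\le\frac14$.

Let $\phi$ be the closed convex envelope of $\min_iQ_i+\frac l2|\cdot|^2$. Its conjugate is a maximum of $\frac1{1+l}$-strongly convex functions, so $\phi$ is $(1+l)$-smooth. Thus $f=\phi-\frac l2|\cdot|^2$ has curvature in $[-l,1]$.

Each $P_j+\frac l2|\cdot|^2$ is an affine minorant, so $P_j\le f\le Q_j$. This gives the values and gradients. The function $\min_i(F_i-\frac12|p_i|^2)+\frac l2|\cdot|^2$ is also a convex minorant, which gives the lower bound. ∎

## C Proofs for the Convergence of SGD/Cascade Momentum with Mini-batch

Notation is local to each subsection.

### C.1 Proof of Theorem 2

We first prove an energy inequality for one epoch. We then add a comparison with future iterates, which cancels the net decrease of $f$.

Assume $\inf f=0$. For the analysis, let the algorithm run forever. Constants denoted $C$ are absolute and do not depend on $c$, which is chosen last. Write $\partial a_t=a_{t+1}-a_t$ and
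$$\alpha=\eta K,\qquad \Lambda=1-\lambda^K\in[\tfrac45,1],\qquad \varsigma^2=\sigma^2/B .$$
Then $\gamma=\alpha\delta$, $\alpha\ell\le\delta\le c$ and $\gamma\ell\le c$.

**Step 1: the geometry of one epoch.** Put $y_t=\theta_t+\eta u_t$ and $F_t=\mathbb Ef(y_t)$. The last step of epoch $t$ equals $-\eta u_{t+1}$, so $y_{t+1}=\theta_{t,K}$.

Fix $t$ and suppress it. Let $z_0=y_t$ and $z_k=\theta_{t,k}$ for $1\le k\le K$. Let $r_0=0$ and $r_k=v_k-u$ for $1\le k<K$. For $i<j$, let $r_{ij}$ be the mean of $r_i,\dots,r_{j-1}$. The update rule gives
$$z_j-z_i=-\frac{j-i}{K}(\alpha u+\gamma r_{ij}).\tag{5}$$
In particular, $\partial y_t=-\alpha u_t-\gamma d_t$, where $d=r_{0K}$. Define
$$A=\|g_1\|,\qquad R^2=\frac1K\sum_k\|g_k-g_1\|^2,\qquad N^2=\frac1{K^2}\sum_k\|\xi_k\|^2,\qquad U=\|u\|,$$
$$X=R+N+U,\qquad Y=A+X,\qquad D=\alpha U+4\gamma Y .$$
Our goal is to bound $A_t=\|\nabla f(\theta_t)\|$.

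Each gradient enters $v_k$ with weight at most $4/K$, and the $\xi_k$ are orthogonal. Therefore $\|v_k-(1-\lambda^k)g_1\|\le4(R+N)$. Since $\frac1K\sum_{k=0}^{K-1}(1-\lambda^k)=1-\Lambda/4$, it follows that
$$\|d-(1-\tfrac\Lambda4)g_1\|\le4X,\qquad \|r_{ij}\|\le4Y,\qquad \|z_j-z_i\|\le\tfrac{j-i}KD.\tag{6}$$

The weights $w_k=(1-\lambda)\lambda^{K-k}/\Lambda$ sum to one and are at most $5/K$. Put $G=\sum w_kg_k$ and $\zeta=\sum w_k\xi_k$. Then
$$v_K=\Lambda(G+\zeta),\qquad \|G\|\le\sum_k w_k\|g_k\|\le5Y,\qquad \|\zeta\|\le5N.$$

We will use two elementary bounds. The first is $\ell D^2\le2\gamma U^2+32c\gamma Y^2$. For the second, note that $N^2\le\varsigma^2+2c(A^2+R^2)$ and $\gamma\le c/L$. Hence, for any fixed $C$ and all small enough $c$, there is a $C'$ depending only on $C$ such that
$$\frac\gamma{64}Y^2+C\gamma X^2\le\frac\gamma{16}A^2+\frac{R^2}{64L}+C'\gamma(U^2+\varsigma^2).\tag{7}$$

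**Step 2: the energy inequality.**

**Lemma C.1.** *The energy $E_t=F_t+\frac{\alpha}{2\delta\Lambda}U_t^2$ satisfies*
$$\partial E_t\le-\frac\alpha\Lambda U_t^2-\frac\gamma8A_t^2-\frac{R_t^2}{32L}+C\gamma(U_t^2+\varsigma^2).$$

*Proof.* Draw an index $J$ independently of the algorithm. With probability $\frac12$ let $J=1$, and otherwise let $J$ be uniform on $\{1,\dots,K\}$. Consider the path
$$0\to1\to J\to J+1\to\dots\to K,$$
omitting the edge $1\to J$ when $J=1$.

Let $n_{ij}$ be $(j-i)/K$ times the probability that the edge $i\to j$ is used. Then $\sum n_{ij}=1$ and $\sum n_{ij}r_{ij}=d$. The marginal $\omega_j=\sum_in_{ij}$ is
$$\omega_1=\frac1K,\qquad \omega_j=\frac1{2K}+\frac{j-1}{K^2}\le\frac3{2K}\quad(j\ge2).$$

Apply (4) on each edge, with $x=z_i$ and $y=z_j$. Keep the squared gradient difference only on the edge $1\to J$. Summing along the path and taking expectations gives
$$\partial F_t\le-\alpha\sum_j\omega_j\mathbb E\langle u,g_j\rangle-\gamma\sum_{i,j}n_{ij}\mathbb E\langle g_j,r_{ij}\rangle-\frac{R^2}{16L}+\ell D^2 .$$
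Write $g_j=g_1+(g_j-g_1)$. By (6), the second term is at most $-\gamma(1-\frac\Lambda4)A^2+10\gamma XY$.

Next we replace $\omega$ by $w$. For $x=k/K$, we claim that
$$\sum_{j\le k}w_j\le\frac{x+x^2}2\le\sum_{j\le k}\omega_j .$$
The right inequality follows by summing the $\omega_j$. The left one is trivial if $\lambda=0$. Otherwise its left side is $(e^{\nu x}-1)/(e^\nu-1)$, with $\nu=-K\ln\lambda\ge4$. This expression divided by $x$ is convex in $x$, is at most $\frac12$ at $0$, and equals $1$ at $1$. This proves the claim.

The quantile coupling therefore gives random indices $i\le j$ with laws $\omega$ and $w$, respectively. By (3), $\langle g_j-g_i,z_j-z_i\rangle\ge-\ell|z_j-z_i|^2$. With (5), this shows that for fixed $i\le j$,
$$\alpha\,\mathbb E\langle u,g_j-g_i\rangle\le4\gamma Y\big(\|g_j-g_1\|+\|g_i-g_1\|\big)+\ell D^2 .$$
Averaged over the coupling, the right side is at most $26\gamma RY+\ell D^2$. Thus
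$$\partial F_t\le-\alpha\mathbb E\langle u,G\rangle-\gamma(1-\tfrac\Lambda4)A^2-\frac{R^2}{16L}+36\gamma XY+2\ell D^2 .$$

For the second part of the energy, use $\partial u_t=\delta(v_K-u)$, $\mathbb E\langle u,\zeta\rangle=0$ and $\|v_K-u\|\le\Lambda A+4X$. These give
$$\frac{\alpha}{2\delta\Lambda}\partial(U^2)_t\le\alpha\mathbb E\langle u,G\rangle-\frac\alpha\Lambda U^2+\frac{\gamma\Lambda}2A^2+10\gamma XY .$$
Add the last two displays. The coefficient of $\gamma A^2$ is $-1+3\Lambda/4\le-\frac14$. By Young's inequality, the error terms are at most $\gamma Y^2/64+C\gamma X^2$ for small $c$. Now apply (7). ∎

For small $c$, the term $C\gamma U_t^2$ in the lemma is at most $\alpha U_t^2/2$. Also $E_0\le\Delta$, $E_t\ge0$ and $|\partial E_t|\le2C\gamma\varsigma^2-\partial E_t$. Summing the lemma therefore gives, for every $n$,
$$\sum_{t<n}\beta_t\lesssim\Delta+n\gamma\varsigma^2,\qquad \beta_t:=|\partial E_t|+\alpha U_t^2+\gamma Y_t^2.\tag{8}$$
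If $\delta T<4$, this already implies (1). From now on assume $\delta T\ge4$. By (8), all sequences below grow at most polynomially, so the geometrically weighted series converge.

**Step 3: comparison with future iterates.** For any square-integrable random point $x$,
$$\mathbb Ef(x)\ge F_{t+1}+\mathbb E\langle G_t,x-y_{t+1}\rangle-\ell\|x-y_{t+1}\|^2-6Y_tD_t-2\ell D_t^2.\tag{9}$$
To see this, apply (3) to consecutive points to get $\mathbb E[f(z_K)-f(z_k)]\le YD+\ell D^2$. Inequality (3) also gives
$$f(x)\ge f(z_k)+\langle g_k,x-z_K\rangle+\langle g_k,z_K-z_k\rangle-\ell|x-z_K|^2-\ell|z_K-z_k|^2 .$$
Averaging with the weights $w_k$ proves (9). No independence is used, so $x$ may be a future iterate.

Put $\rho=\delta/2$ and define the forward average
$$(\mathcal Pa)_t=\rho\sum_{j\ge0}(1-\rho)^ja_{t+j}.$$
It satisfies $\partial(\mathcal Pa)_t=(\mathcal P\partial a)_t=\rho\big((\mathcal Pa)_{t+1}-a_t\big)$. Let
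$$q=\mathcal Pu,\qquad n=\mathcal P\zeta,\qquad h_t=q_{t+1}-u_t,$$
so that $\partial q_t=\rho h_t$.

Apply (9) with $x=y_{t+1+j}$, multiply by $\rho^2(1-\rho)^{j-1}$, and sum over $j\ge1$. We obtain
$$-\partial(\mathcal PF)_{t+1}\le\alpha\mathbb E\langle G_t,q_{t+1}\rangle+\gamma\mathbb E\langle G_t,(\mathcal Pd)_{t+1}\rangle+\ell Z_t+C\gamma(X_tY_t+cY_t^2),\tag{10}$$
where $Z_t=\rho^2\sum_{j\ge1}(1-\rho)^{j-1}\|y_{t+1+j}-y_{t+1}\|^2$.

*The second inner product.* We have $v_{t,K}=u_t+\partial u_t/\delta$, so the forward average of $v_{t,K}$ is $q_t+h_t/2$. By Step 1, $\|d_t-\frac{1-\Lambda/4}{\Lambda}v_{t,K}\|\le8X_t$. Hence
$$\|(\mathcal Pd)_t\|\lesssim X_t+(\mathcal PX)_t .$$

*The first inner product.* Write $G_t=v_{t,K}/\Lambda-\zeta_t$. Direct expansion gives
$$\langle\partial u_t,q_{t+1}\rangle=\partial\langle u,q\rangle_t-\rho\langle u_t,h_t\rangle,\qquad \partial(|q|^2)_t=\delta\langle u_t,h_t\rangle+\delta(1-\tfrac\rho2)|h_t|^2 .$$
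Therefore
$$\langle v_{t,K},q_{t+1}\rangle=|u_t|^2-\tfrac12(1-\tfrac\rho2)|h_t|^2+\tfrac1\delta\,\partial\big(\langle u,q\rangle+\tfrac12|q|^2\big)_t.\tag{11}$$

For the noise, write $\zeta_t=n_{t+1}-\partial n_t/\rho$. The vector $n_{t+1}$ contains only noise drawn after $u_t$ is determined, so $\mathbb E\langle n_{t+1},u_t\rangle=0$. The same product rule gives
$$\mathbb E\langle\zeta_t,q_{t+1}\rangle=\mathbb E\langle n_t+n_{t+1},h_t\rangle-\tfrac1\rho\,\partial\,\mathbb E\langle n,q\rangle_t.\tag{12}$$
By orthogonality, $\|n_t\|^2\le25\rho\,\mathcal P(N^2)_t$. The negative term in (11) absorbs the factor $h_t$ in (12). Since $\alpha\rho=\gamma/2$, we get
$$\alpha\mathbb E\langle G_t,q_{t+1}\rangle\le\frac\alpha\Lambda U_t^2+C\gamma\,\mathcal P(N^2)_t+\partial\Psi_t,$$
where
$$\Psi_t=\frac\alpha{\delta\Lambda}\mathbb E\big[\langle u_t,q_t\rangle+\tfrac12|q_t|^2\big]+\frac\alpha\rho\mathbb E\langle n_t,q_t\rangle .$$

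Put $V_t=E_t-(\mathcal PF)_{t+1}-\Psi_t$, and add Lemma C.1 to (10). The terms $\frac\alpha\Lambda U_t^2$ cancel, leaving
$$\partial V_t+\frac\gamma8A_t^2+\frac{R_t^2}{32L}\le\ell Z_t+C\gamma\Big[\varsigma^2+\mathcal P(N^2)_t+cY_t^2+Y_t\big(X_t+X_{t+1}+(\mathcal PX)_{t+1}\big)\Big].\tag{13}$$

**Step 4: summation.** Let $\varphi_t=(t/T)e^{-t/T}$, and write $\mathcal S[a]=\sum_{t\ge0}\varphi_ta_t$. We have $\varphi_t\le e^{j/T}\varphi_{t+j}$. Since $\rho T\ge2$, we also have $(1-\rho)e^{1/T}\le e^{-\rho/2}$.

For a nonnegative sequence, applying $\mathcal P$ or shifting by one thus increases $\mathcal S$ by at most a constant factor. The bound $\|y_{t+1+j}-y_{t+1}\|^2\le j\sum_{i=1}^jD_{t+i}^2$ similarly gives
$$\ell\,\mathcal S[Z]\lesssim\frac\ell\delta\,\mathcal S[D^2]\lesssim\frac{\gamma\ell}{\delta^2}\,\alpha\mathcal S[U^2]+c\gamma\mathcal S[Y^2].$$
Apply $\mathcal S$ to (13). Using $(\mathcal PX)^2\le\mathcal P(X^2)$, Young's inequality and (7), we find
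$$\gamma\mathcal S[A^2]\lesssim|\mathcal S[\partial V]|+\Big(\delta+\frac{\gamma\ell}{\delta^2}\Big)\alpha\mathcal S[U^2]+T\gamma\varsigma^2.\tag{14}$$

It remains to bound the first two terms. By (8) and the same shift argument,
$$\sum_te^{-t/(2T)}\big(\beta_t+(\mathcal P\beta)_t\big)\lesssim\Delta':=\Delta+T\gamma\varsigma^2 .$$
Since $\varphi_t\lesssim e^{-t/(2T)}$, this gives $\alpha\mathcal S[U^2]\lesssim\Delta'$. Next,
$$V_t=-\frac1\rho(\mathcal P\partial E)_t+\frac{\alpha}{2\delta\Lambda}\mathcal P(U^2)_{t+1}-\Psi_t .$$
Together with $\|q_t\|^2\le\mathcal P(U^2)_t$ and the bound on $\|n_t\|$, this yields $|V_t|\lesssim(\beta_t+(\mathcal P\beta)_t)/\delta$.

We have $\varphi_0=0$ and $|\varphi_t-\varphi_{t-1}|\lesssim e^{-t/(2T)}/T$. Summation by parts now gives $|\mathcal S[\partial V]|\lesssim\Delta'/(\delta T)$.

Insert both bounds in (14). Since $\delta+\gamma\ell/\delta^2+1/(\delta T)\le3$ and $W_T\le2e\,\mathcal S[A^2]/T$, we obtain (1). ∎

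### C.2 Proof of Theorem 3

Normalize $L=\Delta=1$, so that $Q=\ell^{1/3}\varepsilon^{-2}+\varepsilon^{-4/3}\le2\varepsilon^{-2}$. Put
$$\delta=1-\kappa,\qquad \Lambda=1-\lambda^K,\qquad \Gamma=\eta K\delta\Lambda,$$
$$\tau=\min\{T,1/\delta\},\qquad m=2\big\lceil192\max\{1,\Gamma^{-1/2}\}\big\rceil .$$
Then $m\ge384$ and $\Gamma m^2\ge384^2$. Unrolling the outer buffer gives
$$K(\theta_{t,k}-\theta_{t,k+1})=\frac\Gamma\Lambda\Big(v_{t,k}+\sum_{j<t}\kappa^{t-j}v_{j,K}\Big).\tag{15}$$

**Step 1: a constant slope.** Let $H(n)$ be the distance traveled in $n$ epochs under the constant gradient $1$. By concavity, $k\Lambda/K\le1-\lambda^k\le\Lambda$. Hence (15) gives $H(1)\ge\Gamma/2$ and $H(n)\asymp\Gamma n\min\{n,1/\delta\}$. Lemma B.2 then implies
$$\Gamma T\tau\gtrsim\varepsilon^{-2}.\tag{16}$$

**Step 2: noise.** We claim that
$$B\gtrsim\Gamma\min\{m,\tau\}\,\sigma^2/\varepsilon^2.\tag{17}$$
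On a noisy quadratic, the coefficient of $\xi_{j,k}$ in $\theta_t$ depends only on $t-j$ and $k$. Therefore $\mathbb E\theta_t^2$ is nondecreasing in $t$.

Suppose first that $\Gamma\ge2$, so that $m=384$. Take $h=1$. The first epoch is SGDM with learning rate $\eta\delta$. Lemma B.3 gives $\varepsilon^2\ge\mathbb E\theta_1^2\ge\Gamma\sigma^2/(10B)$, which proves (17).

Now suppose $\Gamma<2$. Let $n$ be the least integer with $H(n)\ge\frac12$. Since $H(\lceil T/2\rceil)\gtrsim H(T)\gtrsim\varepsilon^{-2}$, we have $n\le\lceil T/2\rceil$ if $c_0$ is small. Take $h=1/(2H(n))\le1$.

Number the steps consecutively. By (15), the iterates satisfy
$$x_i=-\sum_{j<i}k_{ij}(hx_j+\xi_j),$$
where $k_{ij}\ge0$ is nondecreasing in $i$ and $\sum_jk_{nK,j}=H(n)$. Write $x_i=-\sum_jr_{ij}\xi_j$. Then
$$r_{ij}=k_{ij}-h\sum_{j<l<i}k_{il}r_{lj}.$$
Induction on $i\le nK$ gives $k_{ij}/2\le r_{ij}\le k_{ij}$. By Cauchy–Schwarz,
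$$\mathbb E|h\theta_n|^2\ge\frac{h^2H(n)^2\sigma^2}{4bnK}=\frac{\sigma^2}{16Bn}.$$
The epochs $t\ge\lceil T/2\rceil$ carry at least half the weight in $W_T$. Thus $\varepsilon^2\ge\sigma^2/(32Bn)$. Minimality of $n$ gives $1/n\gtrsim\min\{\sqrt\Gamma,\Gamma/\delta\}\gtrsim\Gamma\min\{m,\tau\}$, which proves (17).

If $\tau<1024m$, then (16) and (17) give $BT\gtrsim\sigma^2\varepsilon^{-4}$, and the theorem follows. We may therefore assume
$$d_0:=\tau/1024\ge m.$$
Put $M=\Gamma mT\ge1$. By (17), it suffices to prove $M\gtrsim Q$.

**Step 3: a gradient that keeps turning.** We construct a noiseless instance in which one coordinate slides down a gentle slope. The rest of the gradient moves to a new coordinate every $m$ epochs. Put
$$\mu=\min\Big\{1,\ \ell\Gamma d_0^2+\frac{d_0}T\Big\},\qquad a^2=\frac1{2\Gamma T\tau},\qquad r^2=2^{-16}\frac{a^2d_0\mu}m=2^{-27}\frac\mu M .$$
We will show that
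$$\varepsilon^2\gtrsim r^2.\tag{18}$$
If $r<a$, this follows from (16). So assume $a\le r$.

*The prescribed gradients.* Measure time $s\in[0,T]$ in epochs, and put $\hat s=(s-m/2)_+$. Define
$$g_0(s)=a\Big(1-\frac{\hat s}{2T}\Big),\qquad g_i(s)=r\Big(1-\Big|\frac{\hat s}m-i+1\Big|\Big)_+\quad(i\ge1).$$
Only finitely many coordinates are used. At each time, the coordinates $i\ge1$ sum to $r$, and at most two are nonzero. Hence $|g(s)|^2\ge r^2/2$.

Start the algorithm at $0$ and feed it the gradient $-g(j/K)$ at step $j=0,1,\dots$. Let $x(s)$ interpolate the resulting iterates linearly. Put $F(s)=-\int_0^s\langle g,x'\rangle$.

We will apply Lemma B.4 to the triples $(x(s),-g(s),F(s))$ at the step times. Its hypothesis becomes
$$\int_{s_0}^s\langle g(s_0)-g(z),x'(z)\rangle\,dz+\frac\ell{12}|x(s)-x(s_0)|^2\ge|g(s)-g(s_0)|^2.\tag{19}$$
Split the integral as $\mathcal D_0+\mathcal D_1$, where $\mathcal D_0$ is the contribution of coordinate $0$. Since $g_0$ is nonincreasing and $x_0'\ge0$, we have $\mathcal D_0\ge0$.

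Put $\psi(z)=\min\{1,|\hat z-\hat s_0|/m\}$. Since $a\le r$ and $T\ge m$, the right side of (19) is at most $3r^2\psi(s)^2$.

*Velocities.* For $i\ge1$, let $I_i(z)=\int_0^zg_i\le rm$. In (15), $-v_{j,K}/\Lambda$ is a convex combination of values of $g$ on $[j,j+1]$. The $i$-th coordinate of $-v_{t,k}/\Lambda$ lies in $[0,r]$. The total variation of $g_i$ is at most $2r$. Consequently,
$$0\le x_i'\le\Gamma r(m+3)\le2\Gamma rm .$$
Suppose also that $g_i$ vanishes before time $z-3d_0$. Then every relevant factor $\kappa^{t-j}$ in (15) is at least $1-4\delta d_0\ge1-\frac1{256}$. In that case
$$|x_i'(z)-\Gamma I_i(z)|\le\Gamma r\Big(3+\frac{m+2}{256}\Big)\le\frac{\Gamma rm}{64}.\tag{20}$$
For coordinate $0$, (15) gives $x_0'\le\Gamma a\tau$. It also gives
$$x_0'(z)\ge\frac{\Gamma a}2\sum_{j=1}^{\lfloor d_0/2\rfloor}\kappa^j\ge V:=\frac{\Gamma ad_0}{16}\qquad\text{for }z\ge d_0/2.$$

*Pairs with $|s-s_0|\le d_0$.* Times $z<m/2$ contribute nonnegatively to $\mathcal D_1$. Indeed, among the coordinates $i\ge1$, only $x_1$ moves at those times, and $g_1$ is nonincreasing.

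For $z\ge m/2$, write $\hat z/m=i-1+\phi$ with $\phi\in[0,1)$. Then
$$I_j(z)=rm\ \ (j<i),\qquad I_i(z)=rm\big(1-\tfrac12(1-\phi)^2\big),\qquad I_{i+1}(z)=\tfrac12rm\phi^2,$$
and all later $I_j(z)$ vanish.

Consider $\sum_{j\ge1}g_j(s')I_j(z)$ as a function of $\hat s'/m$. It is piecewise linear and nonincreasing. On the segment containing $\hat z/m$, its slope has magnitude at least $r^2m/2$. On the preceding and following segments, the magnitudes are $r^2m(1-\phi)^2/2$ and $r^2m\phi^2/2$. The magnitude is therefore at least $r^2m/8$ within distance $\frac12$ of $\hat z/m$. Thus
$$\operatorname{sgn}(z-s_0)\sum_{j\ge1}\big(g_j(s_0)-g_j(z)\big)I_j(z)\ge\frac{r^2m}{16}\psi(z).$$

Each $g_j$ is supported on an interval of length at most $2m$. So (20) applies to every coordinate that contributes to this sum. Moreover, $\sum_{j\ge1}|g_j(s_0)-g_j(z)|\le2r\psi(z)$. Replacing $\Gamma I_j$ by $x_j'$ therefore costs at most $\Gamma r^2m\psi(z)/32$. Integrating gives
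$$\mathcal D_1\ge\frac{\Gamma r^2m^2}{64}\psi(s)^2\ge3r^2\psi(s)^2 .$$
This proves (19) for these pairs.

*Pairs with $d:=|s-s_0|>d_0$.* The velocity bound gives $\mathcal D_1\ge-2\Gamma r^2md$. The right side of (19) is at most $3r^2\le\Gamma r^2md$.

The later half of the interval between $s$ and $s_0$ lies in $[d_0/2,T]$. On that half, $x_0'\ge V$ and $g_0'=-a/(2T)$. Hence
$$\mathcal D_0+\frac\ell{12}|x(s)-x(s_0)|^2\ge\Big(\frac{Va}{16T}+\frac{\ell V^2}{48}\Big)d^2\ge\frac{\Gamma a^2\mu d_0}{12288}\,d\ge3\Gamma r^2md .$$
This proves (19) for all pairs.

*The instance.* Lemma B.4 now provides an admissible function $f$. By induction, the algorithm with exact gradients of $f$ follows the prescribed trajectory. The initial gap is at most
$$-F(T)+\tfrac12\max_s|g(s)|^2\le T(\Gamma a^2\tau+2\Gamma r^2m)+r^2\le1 .$$
On this instance $W_T\ge r^2/2$, which proves (18).

**Step 4: combining the bounds.** Let $p=m/d_0$. By (16), $M\varepsilon^2\gtrsim p$. By (18) and $\Gamma m^2\ge1$,
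$$M\varepsilon^2\gtrsim\mu\ge\min\Big\{1,\ \frac\ell{p^2}+\frac1{pM}\Big\}.$$
We have $p+\ell/p^2\ge\ell^{1/3}$ and $p+1/(pM)\ge M^{-1/2}$. Therefore
$$M\varepsilon^2\gtrsim\min\{1,\ \ell^{1/3}+M^{-1/2}\}.$$
If the minimum is $1$, then $M\gtrsim\varepsilon^{-2}$. Otherwise $M\gtrsim\ell^{1/3}\varepsilon^{-2}$ and $M\gtrsim\varepsilon^{-4/3}$. In both cases $M\gtrsim Q$. ∎

### C.3 Proof of Theorem 4

Put $\delta=1-\kappa$, $\Lambda=1-\lambda^K$ and $\mu=K(1-\lambda)$. Define $Z_t=\theta_t-\eta K\kappa u_t/\delta$. The update rule gives
$$Z_{t+1}=Z_t-\eta\sum_ka_k\tilde g_{t,k},\qquad a_k=\delta(1-\lambda^{K-k+1})+\kappa\mu\lambda^{K-k}.$$
Let $a=\sum_ka_k$. By concavity, $K\Lambda/2\le a\le K\Lambda$. Put $\pi_k=a_k/a$ and $\Gamma=\eta a\in[\bar\eta/2,\bar\eta]$.

We have $\sum a_k^2\le2K\Lambda^2+2\kappa^2K\mu\Lambda$ and $\Lambda\ge\mu/(1+\mu)$. Hence
$$K\sum_k\pi_k^2\le8+8\kappa^2(1+\mu)\le16\chi .$$

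Define
$$P_t=\|\nabla f(Z_t)\|,\qquad e_t=\max_{k\le K}\|\theta_{t,k}-Z_t\|,\qquad M_t=P_t+Le_t,\qquad n_t=\Big\|\sum_k\pi_k\xi_{t,k}\Big\|.$$
Then $\|g_{t,k}\|\le M_t$ and $n_t^2\le16\chi(\vartheta M_t^2+\sigma^2)/B$. Since $L\Gamma\le\frac12$, smoothness gives
$$\mathbb Ef(Z_{t+1})\le\mathbb Ef(Z_t)-\tfrac\Gamma2P_t^2+\tfrac\Gamma2L^2e_t^2+L\Gamma^2n_t^2.\tag{21}$$

To bound $e_t$, write
$$\theta_{t,k}-Z_t=\eta\kappa\Big(\frac K\delta-k+1\Big)u_t-\eta\delta\sum_{i<k}v_{t,i}.$$
The coefficient of $\tilde g_{j,i}$ here is deterministic. Its modulus is at most $\Gamma\pi_i\kappa^{t-1-j}$ for $j<t$, and at most $\Gamma\pi_i$ for $j=t$.

Apply Young's convolution inequality to the gradients and orthogonality to the noise. With all sums over $t<T$, this gives
$$\sum e_t^2\le\frac{8\Gamma^2}{\delta^2}\sum M_t^2+\frac{4\Gamma^2}\delta\sum n_t^2 .$$
Sum (21) and use $L\Gamma\le\delta/200$. We obtain
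$$\sum M_t^2\le\frac{4\Delta}\Gamma+4L^2\sum e_t^2+4L\Gamma\sum n_t^2\le\frac{4\Delta}\Gamma+0.001\sum M_t^2+4.08\,L\Gamma\sum n_t^2 .$$
Insert the bound on $n_t^2$. Since $L\Gamma\chi\vartheta/B\le1/200$, the total coefficient of $\sum M_t^2$ on the right is below $\frac12$. Therefore
$$\sum M_t^2\le\frac{8\Delta}{\Gamma}+\frac{131\,L\Gamma\chi\sigma^2T}{B}.$$
The theorem follows from $\|\nabla f(\theta_t)\|\le M_t$ and $\bar\eta/2\le\Gamma\le\bar\eta$. ∎

## D Proofs for the Convergence of SGD/Momentum with Mini-batch

*Proof of Theorem 1.* Normalize $L=\Delta=1$. Put $N=KT$ and $H=H_N$, with $H_m$ as in Lemma B.3. This $H$ is the distance that SGDM travels under the constant gradient $1$.

Use the function of Lemma B.2 in the first coordinate, and the noisy quadratic with $h=1$ in the second. Their sum is convex and $1$-smooth, and its initial gap is $1$.

The ratio $(1-\lambda^n)/n$ is nonincreasing in $n$. Hence $H_m/(m(m+1))$ is nonincreasing in $m$. It follows that $H_m\ge H/4$ for $N/2\le m\le N$.

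If $H\le4$, the first coordinate contributes at least $2/9$ to every squared gradient. If $H>4$, then at each step $m\in[N/2,N]$ the expected squared gradient is at least
$$\frac8{9H}+\frac{H\sigma^2}{20bN}\ge\frac29\cdot\frac\sigma{\sqrt{bN}} .$$
The epochs $t\ge T/2$ carry at least half the weight in $W_T$, and $bN=BT$. This proves the theorem. ∎
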